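\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{col}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\hA}{\hat A}

\begin{document}

\title{A short proof of second-order unbiasedness of MSE estimators for EBLUP under adjusted maximum likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Fay--Herriot model, the mean squared error (MSE) of the empirical best linear unbiased predictor (EBLUP) can be estimated with second-order accuracy by adjusting the likelihood of the model variance, by adding a correction term, or by a mixture of the two. Hirose (2016) determined how the adjustment and the correction must be matched. Her proof relies on higher-order expansions taken from earlier papers. We give a short, self-contained proof. The likelihood equation is written as a weighted mean of independent variables, and one random quantity then bounds every remainder on the whole sample space. No preliminary consistency argument is needed, and the bias of the variance estimator does not have to be evaluated. The proof uses one derivative of the adjustment factor instead of four.
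\end{abstract}

\noindent{\bf Keywords}: Adjusted residual likelihood; Error contrasts; Fay--Herriot model; Mean squared error; Small-area estimation.

\section{Introduction}

Model-based estimates for small areas are usually published together with an estimate of their MSE. For the EBLUP based on $m$ areas, estimation of the model variance contributes a term of order $m^{-1}$ to the MSE (Kackar and Harville, 1984). An MSE estimator is therefore asked to be second-order unbiased, that is, to have bias $o(m^{-1})$. Such estimators were given by Prasad and Rao (1990) for a moment estimator of the variance, and by Datta and Lahiri (2000) and Das et al.\ (2004) for the residual maximum-likelihood (REML) estimator. Li and Lahiri (2010) and Yoshimori and Lahiri (2014) treated adjusted likelihoods, which keep the variance estimate away from zero. Rao and Rao (2026) give a recent review.

Theorem 1 of Hirose (2016) pairs a general adjustment factor with the correction term that it requires. One consequence is that a suitable factor needs no correction at all; another instance appears in Hirose and Lahiri (2018). The analytic work behind the theorem is done elsewhere. For the MSE expansion, Hirose refers to Das et al.\ (2004), whose argument covers general mixed models. It locates a root of the likelihood equation on a set of high probability and controls three derivatives of the log-likelihood, with the details left to a supplement. For the bias of the MSE estimator, she quotes a further expansion from Yoshimori and Lahiri (2014). Kubokawa et al.\ (2021) give a compact derivation of the bias and variance of REML-type estimators, also by expanding and inverting the estimating equation, with remainders bounded in probability.

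Can the theorem be proved directly, with all remainders controlled in expectation? We show that it can, by means of three observations.
\begin{enumerate}
\item The likelihood equation reads $\hA-A=F(\hA)+b(\hA)$, where $F$ is a weighted mean of independent centred variables and $b\ge0$ comes from the adjustment. This bounds the error of the global maximizer at once.
\item The covariance of $F(a)$ and $F(A)$ does not depend on $a$. This replaces the calculation with third derivatives of the likelihood.
\item The term $b(\hA)$ cancels against the correction term before any expectation is taken.
\end{enumerate}

The ingredients have a history. Error contrasts are due to Patterson and Thompson (1971); see also Harville (1974). The weighted-mean form of the likelihood equation was used for computation by Efron and Morris (1975). Bounding sums with monotone weights by a martingale maximum is a device used by Li (1986) and Xie et al.\ (2012). The second observation is the familiar orthogonality of a best linear unbiased estimator to unbiased estimators of zero. Our contribution is to combine these into a proof, for which the only probabilistic theorem we quote is Doob's inequality.

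Section 2 fixes notation. Section 3 states the theorem, and Section 4 applies it to the naive MSE estimator. The conditions are listed in Appendix A and the proofs are in Appendix B.

\section{EBLUP and its MSE in the Fay--Herriot model}

The model of Fay and Herriot (1979) is
\[
y_i=\theta_i+e_i,\qquad \theta_i=x_i^\top\beta+u_i,\qquad i=1,\dots,m,
\]
where the $u_i\sim N(0,A)$ and $e_i\sim N(0,D_i)$ are all independent. The $D_i$ and the $m\times p$ matrix $X=(x_1,\dots,x_m)^\top$ are known. We reserve $A$ for the true model variance and write $a\ge0$ for a trial value. Primes denote derivatives in $a$. Put $V=\diag(a+D_1,\dots,a+D_m)$, $B_i(a)=D_i/(a+D_i)$ and
\[
P=V^{-1}-V^{-1}X(X^\top V^{-1}X)^{-1}X^\top V^{-1}.
\]
The best linear unbiased predictor of $\theta_i$ and the residual likelihood at $a$ are
\[
\hat\theta_i(a)=y_i-D_i(Py)_i,\qquad
L_{RE}(a)=|X^\top V^{-1}X|^{-1/2}|V|^{-1/2}\exp(-y^\top Py/2).
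\]
An estimator $\hA$ gives the EBLUP $\hat\theta_i(\hA)$, with $MSE_i(\hA)=E[\{\hat\theta_i(\hA)-\theta_i\}^2]$. The REML estimator $\hA_{RE}$ maximizes $L_{RE}$ over $[0,\infty)$. The MSE is described by the three functions
\[
g_{1i}(a)=\frac{aD_i}{a+D_i},\quad
g_{2i}(a)=B_i(a)^2x_i^\top(X^\top V^{-1}X)^{-1}x_i,\quad
g_{3i}(a)=\frac{2B_i(a)^2}{(a+D_i)\tr V^{-2}}.
\]

\section{Matching the adjustment factor with the MSE estimator}

Given a function $c_i$, consider the MSE estimator $\hat M_i^g(\hA)$, where
\[
\hat M_i^g(a)=g_{1i}(a)+g_{2i}(a)+c_i(a)g_{3i}(a).
\]
Given adjustment factors $\tilde L_i$ and $\tilde L_{add}$, let
\[
\hA_i=\argmax_{a\in I_m}\tilde L_i(a)L_{RE}(a),\qquad
\hA_i^S=\argmax_{a\in I_m}\tilde L_i(a)\tilde L_{add}(a)L_{RE}(a).
\]
The range $I_m$ is $[0,\infty)$ or a growing interval $[0,a_m]$, as in Condition R4.

\begin{thm}[Hirose, 2016]\label{th1}
Assume R1--R4 and A1. Suppose that $c_i\le2$ and
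\begin{equation}\label{ode}
(\log\tilde L_i)'(a)=\frac{2-c_i(a)}{a+D_i}+\rho_i(a),
\end{equation}
where $\rho_i=o(1)$ in the sense of Appendix A. Let $\hA$ be either $\hA_i$, or $\hA_i^S$ with $\tilde L_{add}$ satisfying A2--A3.
\begin{description}
\item[(i)] $MSE_i(\hA)=g_{1i}(A)+g_{2i}(A)+g_{3i}(A)+O(m^{-3/2})=MSE_i(\hA_{RE})+O(m^{-3/2})$.
\item[(ii)] $E[\hat M_i^g(\hA)]=MSE_i(\hA)+o(m^{-1})$.
\item[(iii)] If $c_i\ge0$, then $\hat M_i^g(\hA)>0$, unless $\hA=0$, $x_i=0$ and $c_i(0)=0$ all hold. In particular, $\hat M_i^g(\hA_i^S)>0$.
\item[(iv)] Fix $m>p$. If $I_m$ is bounded, $\hA_i^S$ exists and is positive. If $I_m=[0,\infty)$ and $\rho_i=0$ (or merely $\int_1^\infty\max(\rho_i,0)<\infty$), the same holds whenever
\begin{equation}\label{growth}
\exp\Big[\log a^2-\int_1^a\frac{c_i(t)}{t}\,dt\Big]=o(a^{(m-p)/2})\qquad(a\to\infty),
\end{equation}
and in particular when $c_i\ge0$ and $m>p+4$. If $\tilde L_i(0)=0$, the factor $\tilde L_{add}$ may be omitted.
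\end{description}
\end{thm}

The original statement has $o(m^{-1})$ in (i). It also assumes $(a+D_i)c_i'-c_i+2\ge0$, which we do not need.

\begin{rem}
Parts (iii) and (iv) each spell out a qualification that is tacit in the original, and neither can be dropped. For (iii), take all $D_j=1$, $\tilde L_i=(a+1)^2$, $c_i=0$ and $x_i=0$. Then $\hA_i=0$ with positive probability, and $\hat M_i^g(0)=0$. For (iv), the original proof takes $\tilde L_i$ to be the exact solution of (\ref{ode}). An arbitrary $o(1)$ term is not enough: $\tilde L_i=(a+D_i)^2e^{a/m}$ has $c_i=0$ and $\rho_i=1/m$, yet the adjusted likelihood is unbounded on $[0,\infty)$.
\end{rem}

Taking $\tilde L_i=1$ and $c_i=2$ recovers the result of Datta and Lahiri (2000) and Das et al.\ (2004).

\begin{col}
Under R1--R3, $(g_{1i}+g_{2i}+2g_{3i})(\hA_{RE})$ is second-order unbiased for $MSE_i(\hA_{RE})$.
\end{col}

\section{The naive MSE estimator}

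At the other extreme, $c_i=0$ corresponds to $\tilde L_i(a)=(a+D_i)^2$. Let $\hA_i^N$ be the resulting $\hA_i^S$, with $I_m=[0,\infty)$; Condition R4 then holds automatically. By Theorem \ref{th1}, the naive estimator $g_{1i}(\hA_i^N)+g_{2i}(\hA_i^N)$ is positive and second-order unbiased. Our argument also gives the second theorem of Hirose (2016).

\begin{thm}\label{th2}
Under R1--R3 and A2--A3, $\hA_i^N>0$ for $m>p+4$. Moreover, with $V$ evaluated at $A$,
\[
E[\hA_i^N-A]=\frac{4}{(A+D_i)\tr V^{-2}}+o(m^{-1}),\qquad
E[(\hA_i^N-A)^2]=\frac{2}{\tr V^{-2}}+o(m^{-1}).
\]
\end{thm}

\section{Conclusion}

The matching rule (\ref{ode}) says that lowering the coefficient of $g_{3i}$ from $2$ to $c_i$ removes the amount that the adjustment adds to $g_{1i}(\hA)+g_{2i}(\hA)$. Since this holds sample by sample, up to negligible terms, the adjustment factor needs little smoothness. For the REML and naive estimators, the proof also shows that no upper bound on the variance estimate has to be imposed.

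\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}
\renewcommand{\thesubsection}{\Alph{section}.\arabic{subsection}}

\section{Conditions}

\subsection*{Regularity conditions}
\begin{description}
\item[R1] $X$ has rank $p$, and $p$ is fixed.
\item[R2] $\max_j x_j^\top(X^\top X)^{-1}x_j=O(m^{-1})$.
\item[R3] $0<D_-\le D_j\le D_+<\infty$ for all $j$, and $0<A<\infty$.
\item[R4] $I_m=[0,\infty)$, or $I_m=[0,a_m]$ with $a_m\to\infty$; and $\sup_{a\in I_m,\,a\ge A}\,a\,(\log\tilde L_i)'(a)=o(m)$.
\end{description}
Hirose's R4 requires $\hA_i<Cm^\lambda$ for a small $\lambda>0$. Such an estimator is a maximizer over $[0,Cm^\lambda]$. Under A1, that range satisfies our R4 for every $\lambda<1$.

\subsection*{Conditions on the adjustment factors}
Both factors are non-random, continuous on $[0,\infty)$ and positive on $(0,\infty)$.
\begin{description}
\item[A1] On $(0,\infty)$, $\log\tilde L_i$ is continuously differentiable, nondecreasing and concave. Its derivative is $O(1)$ at each fixed $a>0$.
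\item[A2] On $(0,\infty)$, $\log\tilde L_{add}$ is continuously differentiable. It and its derivative are $o(1)$ at each fixed $a>0$.
\item[A3] $\log\tilde L_{add}$ is nondecreasing and concave, $\tilde L_{add}(0)=0$, and $\tilde L_{add}$ is bounded by a constant.
\end{description}
These are weaker than Hirose's A1--A3, which involve four derivatives. At $a=0$, derivatives are taken from the right, and (\ref{ode}) is required there only if $\hA$ can vanish.

\subsection*{The remainder in (\ref{ode})}
Hirose assumes $c_i=O(1)$ and $\rho_i=o(1)$ without specifying the uniformity in $a$. Some uniformity is needed, because $c_i$ is evaluated at a random point. We use only that $\rho_i\to0$ uniformly near $A$, say on $[A/2,3A/2]$, and that $\rho_i$ is bounded below on $I_m$, uniformly in $m$.

This holds if the $o(1)$ is uniform in $a$, as for the factor $\tilde L_i=a$ of Li and Lahiri (2010), whose $c_i$ is unbounded near zero. It also holds if the $o(1)$ is only locally uniform and $c_i$ is bounded, since $(\log\tilde L_i)'\ge0$.

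\section{Proofs}

Let $\ell$ be $\log\tilde L_i$ or $\log(\tilde L_i\tilde L_{add})$, according to the estimator, and put $\rho=\ell'-(2-c_i)/(a+D_i)$. The letter $C$ denotes constants that do not depend on $m$, $j$, $a$ or the data. Except in B.5, $m$ is large. In both cases
\begin{gather}
\ell'\ge0,\qquad \sup_{a\ge A/2}\ell'(a)\le C,\qquad \sup_{a\in I_m,\,a\ge A}a\,\ell'(a)=o(m),\label{hl}\\
\rho\ge-C\ \text{ on }I_m,\qquad \sup_{|a-A|\le A/2}|\rho(a)|=o(1).\label{hr}
\end{gather}
For $\tilde L_i$ these follow from the conditions. They survive the addition of $f=\log\tilde L_{add}$, because $f'\ge0$ and concavity gives $f'(a)\le f'(A/2)=o(1)$ for $a\ge A/2$ and $af'(a)/2\le f(a)-f(A/2)\le C$ for $a\ge A$. REML is the case $\ell=0$, $c_i=2$, $I_m=[0,\infty)$.

\subsection{Error contrasts}

Let $n=m-p$. Choose an $m\times n$ matrix $K$ with orthonormal columns such that $K^\top X=0$ and $K^\top\diag(D_1,\dots,D_m)K=\diag(d_1,\dots,d_n)$, where $D_-\le d_1\le\dots\le d_n\le D_+$. The coordinates of $z=K^\top y$ are independent, with $z_j\sim N(0,A+d_j)$.

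The columns of $V^{1/2}K$ and of $V^{-1/2}X$ span orthogonal complements, so the two projections add up to the identity. This says that $P=K\diag\{(a+d_j)^{-1}\}K^\top$. Also, $\log(|V||X^\top V^{-1}X|)$ has derivative $\tr P$. Writing $k_j=K_{ij}$, so that $\sum_jk_j^2\le1$, we obtain
\begin{gather}
L_{RE}(a)\propto\prod_j(a+d_j)^{-1/2}\exp\Big\{-\frac{z_j^2}{2(a+d_j)}\Big\},\label{lik}\\
\hat\theta_i(a)=y_i-D_i\sum_j\frac{k_jz_j}{a+d_j},\qquad
G(a):=g_{1i}(a)+g_{2i}(a)=D_i-D_i^2P_{ii}=D_i-D_i^2\sum_j\frac{k_j^2}{a+d_j}.\label{blup}
\end{gather}
In particular, $\hA$ is a function of $z_1^2,\dots,z_n^2$.\footnote{Ties do not matter. The maximum of $\ell+\log L_{RE}$ is convex in $(z_1^2,\dots,z_n^2)$, hence almost surely differentiable. Its derivative in $z_1^2$ then equals $-1/\{2(\hA+d_1)\}$ for every maximizer $\hA$.} Put
\[
T(a)=\tr P^2=\sum_j(a+d_j)^{-2}\asymp m(1+a)^{-2},\qquad v=2/T(A).
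\]

The matrix $Q=V^{-1}-P$ has rank $p$ and satisfies $0\le Q\le V^{-1}$. Therefore $\tr V^{-2}-T=\tr\{Q(V^{-1}+P)\}$ lies between $0$ and $2p(a+D_-)^{-2}$, and
\begin{equation}\label{trace}
1\le \tr V^{-2}/T\le1+C/m\qquad(a\ge0).
\end{equation}
At $a=A$, the $i$th unit vector $\iota$ satisfies $\|Q\iota\|^2\le\|Q\|Q_{ii}=O(m^{-1})$ by R2. Thus $P\iota=\iota/(A+D_i)+O(m^{-1/2})$ in norm, and iterating gives $(P^r)_{ii}=(A+D_i)^{-r}+O(m^{-1/2})$ for $r=2,3$. Since $G'=D_i^2(P^2)_{ii}$ and $G''=-2D_i^2(P^3)_{ii}$,
\begin{equation}\label{G}
G'(A)=B_i(A)^2+O(m^{-1/2}),\qquad -\tfrac12vG''(A)=g_{3i}(A)+O(m^{-3/2}).
\end{equation}

\subsection{The likelihood equation as a weighted mean}

The variables $\xi_j=z_j^2-A-d_j$ are independent and centred, with variance $2(A+d_j)^2$. By (\ref{lik}),
\begin{equation}\label{score}
\frac{2}{T(a)}(\ell+\log L_{RE})'(a)=F(a)+b(a)-(a-A),
\end{equation}
where
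\[
F(a)=\frac1{T(a)}\sum_j\frac{\xi_j}{(a+d_j)^2},\qquad b(a)=\frac{2\ell'(a)}{T(a)}\ge0 .
\]
Independence gives $E[F(a)F(A)]=v$ for every $a$. Setting $a=A$ before and after differentiating,
\begin{equation}\label{orth}
E[F(A)^2]=v,\qquad E[F'(A)F(A)]=0.
\end{equation}

All remainders will be measured by
\[
\eta=m^{-1/2}+m^{-1}\max_{r\le n}|\xi_1+\dots+\xi_r|.
\]
We write $O(\eta^k)$ for a quantity bounded by $C\eta^k$ for \emph{every} $y$. By Doob's inequality,
\[
E\max_{r\le n}|\xi_1+\dots+\xi_r|^4\le(4/3)^4E(\xi_1+\dots+\xi_n)^4\le Cm^2.
\]
Hence $E\eta^4=O(m^{-2})$ and $E\eta^3=O(m^{-3/2})$.

The weights $(a+d_j)^{-s}$ are nonincreasing in $j$, so summation by parts gives $|\sum_j\xi_j(a+d_j)^{-s}|\le m\eta(a+d_1)^{-s}$. Take $s=2,3,4$. The numerator of $F$ and its first two derivatives are then at most $C\eta T(a)$ in absolute value, while $|T'|+|T''|\le CT$. By the quotient rule,
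\begin{equation}\label{F}
|F(a)|+|F'(a)|+|F''(a)|\le C\eta\qquad(a\ge0).
\end{equation}

\begin{lem}\label{lem}
The maximizer $\hA$ exists, and $\Delta=\hA-A$ satisfies $|\Delta|+b(\hA)\le C\eta$ and
\begin{equation}\label{exp}
\Delta^2=F(A)^2+O(\eta^3),\qquad \Delta-b(\hA)=F(A)+F'(A)F(A)+O(\eta^3).
\end{equation}
Consequently, $E[\Delta^2]=v+O(m^{-3/2})$ and $E[\Delta-b(\hA)]=O(m^{-3/2})$.
\end{lem}

\begin{proof}
For $a\in I_m$ with $a\ge A$, (\ref{hl}) gives
\[
b(a)\le C\{1+(a-A)^2\}\ell'(a)/m\le C/m+(a-A)/2.
\]
If $I_m$ is unbounded, (\ref{score}) is thus negative for large $a$. So a maximizer exists in either case.

If $\hA\ge A$, then (\ref{score}) is nonnegative at $\hA$, so $\Delta\le C\eta+C/m+\Delta/2$. If $\hA<A$, then (\ref{score}) is nonpositive at $\hA$, so $|\Delta|+b(\hA)\le-F(\hA)\le C\eta$. Both cases include the endpoints of $I_m$, and both give $|\Delta|+b(\hA)\le C\eta$.

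Let $\mathcal E=\{|\Delta|\le A/2\}$. Off $\mathcal E$ we have $\eta\ge1/C$, so
\begin{equation}\label{off}
\text{off $\mathcal E$, every term that is $O(\eta)$ or $O(\eta^2)$ is also $O(\eta^3)$,}
\end{equation}
and (\ref{exp}) is trivial. On $\mathcal E$ the maximizer is interior, so $\Delta-b(\hA)=F(\hA)$, and $b(\hA)\le C/m\le C\eta^2$. By (\ref{F}), first $\Delta=F(A)+O(\eta^2)$, and then $F(\hA)=F(A)+F'(A)\Delta+O(\eta^3)$. These give (\ref{exp}). The last assertion follows from (\ref{orth}) and $E[F(A)]=0$.
\end{proof}

\subsection{Proof of Theorem \ref{th1} (i)}

Since $\mathrm{cov}(e_i,z_j)=D_ik_j$, (\ref{blup}) shows that $\hat\theta_i(A)-\theta_i$ is the residual of $e_i$ after regression on $z$. It is therefore independent of $z$, with mean zero and variance $G(A)$, as in Kackar and Harville (1984). The rest of the prediction error is a function of $z$:
\[
\hat\theta_i(\hA)-\hat\theta_i(A)=D_i\Delta\sum_j\frac{k_jz_j}{(A+d_j)(\hA+d_j)}.
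\]
Changing the sign of one $z_j$ alters neither $\hA$ nor the law of $z$. So the cross terms in the square have mean zero, and
\[
MSE_i(\hA)=G(A)+D_i^2\sum_j\frac{k_j^2}{(A+d_j)^2}\,E\Big[\frac{z_j^2\Delta^2}{(\hA+d_j)^2}\Big].
\]
By Lemma \ref{lem}, $\Delta^2/(\hA+d_j)^2=F(A)^2/(A+d_j)^2+O(\eta^3)$. H\"older's inequality gives $E[z_j^2\eta^3]=O(m^{-3/2})$. Writing $z_j^2=A+d_j+\xi_j$ and using independence,
\[
E[z_j^2F(A)^2]=(A+d_j)v+\frac{E\xi_j^3}{(A+d_j)^4T(A)^2}=(A+d_j)v+O(m^{-2}).
\]
These bounds are uniform in $j$, and $\sum_jk_j^2\le1$. Hence
\[
MSE_i(\hA)=G(A)-\tfrac12vG''(A)+O(m^{-3/2})=G(A)+g_{3i}(A)+O(m^{-3/2})
\]
by (\ref{G}). The case $\ell=0$ gives the same expansion for $\hA_{RE}$.\qed

\subsection{Proof of Theorem \ref{th1} (ii)}

The definitions of $\rho$, $b$ and $g_{3i}$ give the identity
\begin{equation}\label{id}
\{2-c_i(a)\}g_{3i}(a)=B_i(a)^2\Big\{b(a)-\frac{2\rho(a)}{T(a)}\Big\}\frac{T(a)}{\tr V^{-2}}.
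\end{equation}
We claim that, with a non-random bound on the last term,
\begin{equation}\label{cancel}
c_i(\hA)g_{3i}(\hA)=2g_{3i}(A)-G'(A)\,b(\hA)+O(\eta^3)+o(m^{-1}).
\end{equation}
On $\mathcal E$ we have $g_{3i}(\hA)=g_{3i}(A)+O(\eta/m)$ and, by (\ref{G}), $B_i(\hA)^2=G'(A)+O(\eta)$. Also $b(\hA)=O(m^{-1})$, and $\rho(\hA)/T(\hA)=o(m^{-1})$ by (\ref{hr}). Since $\eta/m\le\eta^3$, the claim follows there from (\ref{id}) and (\ref{trace}).

For every $a$, both $g_{3i}(a)$ and $B_i(a)^2/T(a)$ are at most $C/m$. As $c_i\le2$ and $\rho\ge-C$, (\ref{id}) lies between $0$ and $b(a)+C/m$. So $c_i(\hA)g_{3i}(\hA)$, $g_{3i}(A)$ and $G'(A)b(\hA)$ are all $O(\eta)$, and (\ref{off}) proves the claim off $\mathcal E$.

By (\ref{blup}), $G'''$ is bounded on $[0,\infty)$. Adding the Taylor expansion of $G(\hA)$ to (\ref{cancel}),
\[
\hat M_i^g(\hA)=G(A)+G'(A)\{\Delta-b(\hA)\}+\tfrac12G''(A)\Delta^2+2g_{3i}(A)+O(\eta^3)+o(m^{-1}).
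\]
By Lemma \ref{lem} and (\ref{G}), the second term has mean $O(m^{-3/2})$ and the third has mean $-g_{3i}(A)+O(m^{-3/2})$. Thus $E[\hat M_i^g(\hA)]=G(A)+g_{3i}(A)+o(m^{-1})$, and (i) completes the proof.\qed

\subsection{Proof of Theorem \ref{th1} (iii) and (iv)}

If $c_i\ge0$, the three terms of $\hat M_i^g(a)$ are nonnegative. They vanish exactly when $a=0$, $x_i=0$ and $c_i(a)=0$, respectively. This proves (iii), since $\hA_i^S$ is never zero.

The function $\tilde L_i\tilde L_{add}L_{RE}$ is continuous, zero at $a=0$ and positive for $a>0$. This settles (iv) for bounded $I_m$. For $I_m=[0,\infty)$ it remains to show that the function tends to zero as $a\to\infty$. Here $\tilde L_{add}$ is bounded, and $L_{RE}(a)=O(a^{-(m-p)/2})$ by (\ref{lik}). Since $c_i\le2$, integrating (\ref{ode}) gives
\[
\tilde L_i(a)=O\Big(\exp\int_1^a\frac{2-c_i(t)}{t}\,dt\Big).
\]
The exponential is the left side of (\ref{growth}), so (\ref{growth}) suffices. If $c_i\ge0$, it is at most $a^2$, so $m>p+4$ suffices. If $\tilde L_i(0)=0$, the same argument works without $\tilde L_{add}$.\qed

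\subsection{Proof of Theorem \ref{th2}}

Here $\ell'(a)=2/(a+D_i)+\rho(a)$. Using (\ref{hr}) on $\mathcal E$ and (\ref{off}) elsewhere, we get $b(\hA)=2v/(A+D_i)+O(\eta^3)+o(m^{-1})$. Both moments now follow from Lemma \ref{lem} and (\ref{trace}). Positivity is Theorem \ref{th1} (iv).\qed

\end{document}
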